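# Node differentially private inference for homophily in the generalized $\beta$-model: optimal rates and efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized $\beta$-model describes a network through $n$ degree parameters and a homophily parameter $\gamma$. Its existing private analysis protects edges, treats the covariates as public and needs a nearly dense network. We determine what can be learned about $\gamma$ when all edges and all covariates of each individual are protected.

Suppose that the expected degrees are of order $d\ge\log n$ and that $(\log n)^2/n\le\epsilon\le1$. We prove that the minimax rate under $\epsilon$-node differential privacy is
$$\frac1{\sqrt{nd}}+\frac1{\epsilon n\sqrt d},$$
with no logarithmic factor. We also prove that a node private estimator can be asymptotically normal, with no bias and with the non-private Cramér–Rao variance, if and only if $\epsilon\sqrt n\to\infty$. The upper bounds extend to bounded degrees with a loss of at most $\sqrt{\log n}$ in the privacy term.

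In polynomial time, we attain both the rate and the threshold in dense networks. At every density we attain the rate up to a logarithmic factor, and the Cramér–Rao variance for each fixed $\epsilon$.

## 1. Introduction

Homophily, the tendency of similar individuals to be linked, is estimated from two kinds of sensitive information: a person's contacts and that person's attributes. Edge differential privacy conceals a single contact. Node differential privacy conceals the whole person [Hay et al. (2009); Blocki et al. (2013); Kasiviswanathan et al. (2013)].

A standard model for separating homophily from popularity is the $\beta$-model with covariates [Graham (2017)]. Building on Karwa and Slavković (2016), Yan (2023) analyzed it under edge privacy by adding Laplace noise to the sufficient statistics. That analysis leaves the covariates unprotected and gives no lower bound. Its estimator of $\gamma$ has an incidental parameter bias and may fail to exist in sparse networks. Yan sets node privacy aside because the noise it requires may destroy utility. Rutter et al. (2026) set it aside for a similar reason when releasing descriptive measures of homophily. Other work on the private $\beta$-model concerns the degree parameters under edge privacy [Chang et al. (2024); Mandal and Nandy (2026)].

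General tools for node privacy bound the degrees [Kasiviswanathan et al. (2013); Aden-Ali et al. (2026); Bobocea and Smith (2026)]. They add noise of order at least $d/\epsilon$ to a sum over about $nd$ edges, which gives an error of order $1/(\epsilon n)$. In a dense network this is as large as the sampling error even for fixed $\epsilon$.

The closest results with a smaller error concern the edge density of an Erdős–Rényi graph. Borgs et al. (2018), Sealfon and Ullman (2019) and Chen et al. (2024) established that the relative cost of node privacy there is $1/(\epsilon n\sqrt d)$, up to logarithmic factors. Chaudhuri et al. (2024) found a related gain for degenerate U-statistics. The Erdős–Rényi arguments use the fact that all degrees concentrate around one number, which can be estimated privately. In the $\beta$-model there are $n$ such numbers. None can be estimated consistently under node privacy, since changing $\beta_i$ affects only the data of node $i$.

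This paper shows that the degree parameters nevertheless cost nothing in the rate, and neither does protecting the covariates. There are three contributions. First, we find the minimax rate for $\gamma$ up to constants whenever $d\ge\log n$ (Theorems 1 and 2). Second, in the same range we find exactly how small $\epsilon$ can be before first-order efficiency is lost (Theorem 3). Above this threshold we obtain private confidence regions that need no bias correction. Third, we give polynomial-time versions (Theorem 4).

The proof combines three devices. We split the network into small blocks and condition on the degrees within each block, which removes $\beta$ and loses almost no information. We then replace the resulting score by the value of a game in which two opponents may delete nodes at a price. This value is insensitive to any one node, but it is biased. Finally we subtract its expectation under degree-preserving resampling. The subtraction removes the bias exactly and keeps the sensitivity of order $\sqrt d$, which is why no logarithm appears.

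Several ingredients come from earlier work. Conditioning on degrees in small subgraphs underlies the estimators of Graham (2017), Charbonneau (2017) and Jochmans (2018). Extensions defined through deleted subsets adapt McShane (1934) and appear in Kalemaj et al. (2023) and Linder et al. (2025). Certifying stability by row sums and a spectral norm, and proving lower bounds by coupling, follow Chen et al. (2024). Private iteration with shrinking radii is used by Biswas et al. (2020), and the final update is Le Cam's one-step method.

Section 2 describes the model and the privacy notion. Section 3 constructs the estimators, and Section 4 states their properties. Section 5 discusses what remains open. All proofs of the theorems are in Section 6.

## 2. Model and differential privacy

### 2.1 Generalized $\beta$-model

The data are $X=(A,Z)$. Here $A=(a_{ij})$ is the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$, and $Z$ consists of covariates $z_{ij}=z_{ji}\in\mathbb R^p$ with $\|z_{ij}\|\le1$. Norms without a subscript are Euclidean or spectral. Given $Z$, the edges are independent with
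$$\mu_{ij}:=\mathbb P(a_{ij}=1)=\frac{e^{\beta_i+\beta_j+z_{ij}^\top\gamma}}{1+e^{\beta_i+\beta_j+z_{ij}^\top\gamma}}.$$

Fix $p$ and constants $B,\kappa>0$. Let $d=d_n\in[1,n]$, and put $\rho=d/n$ and $M=nd$. The class $\Theta_n$, assumed nonempty, consists of all $(\beta,\gamma,Z)$ such that $\max_i|\beta_i-\frac12\log\rho|\le B$, $\|\gamma\|\le B$ and
$$\min_{\alpha\in\mathbb R^n}\sum_{i<j}(v^\top z_{ij}-\alpha_i-\alpha_j)^2\ge\kappa n^2\quad\text{for all unit vectors }v.\tag{1}$$
Condition (1) says that the degree parameters cannot absorb the covariates. It holds, for example, if $z_{ij}=x_ix_j$ with $x_i=\pm1$ and both signs occur in non-vanishing proportions. Expected degrees are of order $d$, and the expected number of edges is of order $M$. The scale $d$ is treated as known; see Remark 1.

Write $\gamma^*$ for the true value and $v_{ij}=\mu_{ij}(1-\mu_{ij})$. Let $\tilde z_{ij}=z_{ij}-\alpha_i-\alpha_j$, where the $\alpha_i\in\mathbb R^p$ solve $\sum_{j\ne i}v_{ij}\tilde z_{ij}=0$ for all $i$. The efficient score and information for $\gamma$ are
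$$U^*=\sum_{i<j}(a_{ij}-\mu_{ij})\tilde z_{ij},\qquad H=\sum_{i<j}v_{ij}\tilde z_{ij}\tilde z_{ij}^\top .$$
Thus $H^{-1}$ is the non-private Cramér–Rao bound when $\beta$ is unknown.

Constants $c,C>0$ depend only on $p,B,\kappa$, and $n$ is large. Asymptotic upper bounds and limit theorems hold along every sequence of points of $\Theta_n$. We fix $\Delta=C(d+\log n)$ so that the maximum degree is at most $\Delta$ with probability tending to one.

### 2.2 Differential privacy

Two data sets are *neighbors* if, for some node $k$, they have the same $(a_{ij},z_{ij})$ whenever $k\notin\{i,j\}$.

**Definition 1.** A randomized mechanism $Q$ is $(\epsilon,\delta)$-node differentially private if $Q(\mathcal A\mid X)\le e^\epsilon Q(\mathcal A\mid X')+\delta$ for all neighbors $X,X'$ and all events $\mathcal A$. When $\delta=0$ we call it $\epsilon$-node private.

The requirement applies to all data sets, whether or not they follow the model. We assume $\epsilon=\epsilon_n\le1$ throughout.

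The *sensitivity* of a real statistic is its largest change between neighbors. If each of $k$ statistics has sensitivity at most $\sigma$, adding independent Laplace variables of scale $k\sigma/\epsilon$ is $\epsilon$-node private [Dwork et al. (2006)]. We call this a *release with budget $\epsilon$*. Budgets add under adaptive composition, and post-processing uses no budget.

For $R\subset[n]$, let $X\setminus R$ be the data with all edges meeting $R$ erased.

## 3. Releasing network statistics and estimation

### 3.1 Releasing

**The block score.** Let $2\le m\le\log n$ be an integer, $s=\lceil\sqrt{m/\rho}\,\rceil$ and $K=\lfloor n/s\rfloor$. Then
$$m\le s^2\rho\le4m,\qquad cM/m\le K^2\le M/m .$$
Use a uniform random permutation, independent of the data, to form disjoint groups $G_1,\dots,G_K$ of $s$ nodes each. A *block* is a set of pairs $b=G_t\times G_{t'}$ with $t<t'$. Let $e_b$ be the number of edges in $b$, let $V_b$ be the set of their endpoints, and let $y_b$ be the sum of their covariates.

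Consider the bipartite graphs on $b$ with the same degrees as the observed one. Let $Q_{b,\gamma}$ be the law on these graphs with probabilities proportional to $\exp(\gamma^\top y_b)$. For every $\beta$, this is the conditional law of the block given its degrees. Define
$$\bar w_b(\gamma)=y_b-\mathbb E_{Q_{b,\gamma}}y_b,\qquad w_b(\gamma)=\bar w_b(\gamma)1\{e_b\le m^2\},\qquad U(\gamma)=\sum_bw_b(\gamma),$$
$$J_b(\gamma)=\mathrm{Cov}_{Q_{b,\gamma}}(y_b)1\{e_b\le m^2\},\qquad J(\gamma)=\sum_bJ_b(\gamma)=-\nabla U(\gamma).$$
We add the data as an argument when needed. With $\ell=2m^2$,
$$\|w_b\|\le\ell,\qquad\|J_b\|\le m^4,\qquad\|J_b(\gamma)-J_b(\gamma')\|\le Cm^6\|\gamma-\gamma'\|.\tag{2}$$
Let $X^*$ be obtained from $X$ by redrawing the blocks independently from the laws $Q_{b,\gamma}$.

We define three versions of a stabilized score $h_{\gamma,r}(X)\in\mathbb R^p$, one coordinate at a time. Each uses a number $\lambda\ge2$, a radius $r\ge r_*$ and the price
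$$\tau=\lambda\ell Mr/\nu,$$
where $\nu$ and $r_*$ are as follows. In all cases $\tau\ge\ell$.

| Version | $\nu$ | $r_*$ |
|---|---|---|
| I | $n$ | $\sqrt\Delta/d$ |
| II | $K$ | $K^{-1/2}$ |
| III | $n$ | $\sqrt{\Delta\log n}/d$ |

**Version I.** Let $u(X)$ be a coordinate of $U(\gamma;X)$. Let $S$ and $T$ be independent random sets, each containing every node independently with probability $1/\lambda$. Put
$$\varphi(X)=\tau\log\mathbb E_Te^{u(X\setminus T)/\tau},\qquad f(X)=-\tau\log\mathbb E_Se^{-\varphi(X\setminus S)/\tau},$$
$$h^\circ(X)=f(X)-\mathbb E[f(X^*)\mid X].$$
The corresponding coordinate of $h_{\gamma,r}$ is
$$h(X)=\min\{h^\circ(X\setminus R)+3\lambda\tau|R|:\ X\setminus R\text{ has maximum degree at most }\Delta\}.$$

Direct evaluation of Version I takes exponential time. The other versions use a convex relaxation of the deletion game.

A *pseudo-expectation* is a linear functional $\mathsf E$ on the functions of degree at most $8$ on $\{0,1\}^\nu$, with $\mathsf E1=1$ and $\mathsf Eq^2\ge0$ whenever $\deg q\le4$. We read $x_i=0$ as deleting unit $i$, and write $|\mathsf E|=\sum_i\mathsf E(1-x_i)$ and $x_I=\prod_{i\in I}x_i$. For $P=\sum_{|I|\le4}P_Ix_I$ define
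$$\Gamma(P)=\min_{\mathsf E}\max_{\mathsf F}\Big\{\sum_IP_I\,\mathsf E[x_I]\,\mathsf F[x_I]+\tau|\mathsf E|-\tau|\mathsf F|\Big\},\tag{3}$$
where $\mathsf E$ and $\mathsf F$ range over pseudo-expectations.

**Version II.** Write $x_b=x_tx_{t'}$ for $b=G_t\times G_{t'}$. Let $f(X)=\Gamma(P)$, where $P$ is a coordinate of $\sum_bw_b(\gamma;X)x_b$. With conditionally independent resamples $X_1^*,\dots,X_n^*$, put
$$h(X)=f(X)-\frac1n\sum_{j=1}^nf(X_j^*).$$
Each block of each resample is drawn with its own random seed.

**Version III.** For an ordered tuple $\mathbf i=(i,j,k,l)$ of distinct nodes, let
$$I_{\mathbf i}=a_{ij}(1-a_{jk})a_{kl}(1-a_{li}),\qquad\zeta_{\mathbf i}=z_{ij}-z_{jk}+z_{kl}-z_{li}.$$
Let $h(X)=\Gamma(P)$, where $P$ is a coordinate of
$$\frac1M\sum_{\mathbf i}I_{\mathbf i}\zeta_{\mathbf i}e^{-\gamma^\top\zeta_{\mathbf i}/2}x_ix_jx_kx_l.\tag{4}$$
The value of (4) at $x=\mathbf 1$ is the *tetrad score* $U^\square(\gamma)$.

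**Proposition 1.** *In each version, for every choice of the groups and seeds, each coordinate of $h_{\gamma,r}$ has sensitivity at most $6\lambda\tau$.*

### 3.2 Estimation

**The pilot estimator.** Let $\mathcal G=\{\gamma\in M^{-1/2}\mathbb Z^p:\|\gamma\|\le B\}$. Let $\Pi$ project onto the ball of radius $B$ and then round each coordinate toward zero, giving a point of $\mathcal G$.

The pilot uses constants $m,\lambda,C_1$ and $\vartheta\in(0,1/2]$ that depend only on $p,B,\kappa$ and are chosen in Section 6.6. Let $L$ be the least integer with $(1-\vartheta/2)^L\le n^{-2}$. For $0\le k<L$ put
$$r_k=\max\{r_*,B(1-\vartheta/2)^k\},\qquad\epsilon^{(k)}=\frac\epsilon4\Big\{\frac1L+\frac\vartheta2(1-\vartheta/2)^{L-1-k}\Big\}.$$
Start from $\gamma_0=0$. At step $k$, let $\tilde h_k$ be the release of $h_{\gamma_k,r_k}$ with budget $\epsilon^{(k)}$, and set
$$\gamma_{k+1}=\Pi\big(\gamma_k+\tilde h_k/(C_1M)\big).$$
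The pilot estimator is $\tilde\gamma=\gamma_L$. Its total budget is at most $\epsilon/2$.

**The one-step estimator.** Put $\omega=\epsilon\sqrt{M/\Delta}$ in Version I and $\omega=\epsilon M^{1/4}$ in Version II. When $\omega\to\infty$, draw new groups and use
$$m=\lceil\log\log\omega\rceil,\qquad\lambda=\omega^{1/4}.$$
Let $\tilde h$ and $\widehat H$ be releases of $h_{\tilde\gamma,r_*}$ and of the symmetric matrix $J(\tilde\gamma)$, each with budget $\epsilon/4$. A node belongs to fewer than $K$ blocks, so the entries of $J$ have sensitivity at most $2Km^4$. Define
$$\widehat\gamma=\tilde\gamma+\widehat H^{-1}\tilde h .$$
By Proposition 1 and composition, $(\tilde\gamma,\widehat\gamma,\widehat H)$ is $\epsilon$-node private. The construction solves no likelihood equation, so isolated nodes cause no existence problem.

## 4. Asymptotic properties

### 4.1 The minimax rate

**Theorem 1.** *If $\epsilon\ge(\log n)^2/n$, the pilot estimator of Version I satisfies*
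$$\|\tilde\gamma-\gamma^*\|=O_p\Big(\frac1{\sqrt{nd}}+\frac{\sqrt{d+\log n}}{\epsilon nd}\Big).$$

**Theorem 2.** *Every $(\epsilon,\delta)$-node private estimator $\check\gamma$ satisfies*
$$\sup_{\Theta_n}\mathbb P\Big(\|\check\gamma-\gamma^*\|\ge c\min\Big\{1,\frac1{\sqrt{nd}}+\frac1{(\epsilon+\delta)n\sqrt d}\Big\}\Big)\ge\frac14 .$$
*This remains true if $\beta$ is known and $Z$ is public.*

For $d\ge\log n$ the two bounds match, and allowing $\delta\le\epsilon$ does not improve the rate. In dense networks the rate is $n^{-1}+\epsilon^{-1}n^{-3/2}$.

### 4.2 Asymptotic normality of $\widehat\gamma$

**Theorem 3.** *(a) If $\epsilon\sqrt{nd/(d+\log n)}\to\infty$, the one-step estimator of Version I satisfies $\widehat\gamma-\gamma^*=H^{-1}U^*+o_p(M^{-1/2})$ and $\widehat H=H+o_p(M)$. Moreover,*
$$H^{1/2}(\widehat\gamma-\gamma^*)\xrightarrow{\ d\ }N(0,I_p).\tag{5}$$

*(b) If $\liminf\epsilon\sqrt n<\infty$ and $\delta=o(n^{-1/2})$, no sequence of $(\epsilon,\delta)$-node private estimators satisfies (5) along every sequence of points of $\Theta_n$.*

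For $d\ge\log n$, efficiency is therefore possible exactly when $\epsilon\sqrt n\to\infty$, whatever the density. Under (a), the set $\{\gamma:(\widehat\gamma-\gamma)^\top\widehat H(\widehat\gamma-\gamma)\le\chi^2_{p,1-\alpha}\}$ is a node private confidence region of asymptotic level $1-\alpha$.

**Remark 1.** If $d\ge\log n$ and $\epsilon\ge(\log n)^2/n$, the scale $d$ need not be known. Following Kasiviswanathan et al. (2013), let $F_D$ be the largest total weight of a fractional subgraph with all degrees at most $D$. Its sensitivity is at most $D$. With probability tending to one,
$$c\min(1,d/D)\le F_D/(nD)\le Cd/D\quad\text{for all }D,$$
where the lower bound comes from giving all edges equal weight. Release these ratios for dyadic $D\le n$ with total budget $\epsilon/2$. The noise is uniformly $o_p(1)$, so the largest $D$ whose released ratio exceeds $c/2$ lies in $[d/2,C'd]$ with probability tending to one. Use this $D$ in place of $d$, with a larger $B$ and the remaining budget. That interval contains boundedly many dyadic values, so the upper bounds and (5) persist.

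### 4.3 Polynomial-time estimation

**Theorem 4.** *The estimators of Versions II and III are $\epsilon$-node private and run in polynomial time on every input.*

*(a) If $\epsilon\sqrt{nd}\ge(\log n)^2$, Version II satisfies $\|\tilde\gamma-\gamma^*\|=O_p\big((nd)^{-1/2}+\epsilon^{-1}(nd)^{-3/4}\big)$.*

*(b) If $\epsilon(nd)^{1/4}\to\infty$, Version II satisfies all conclusions of Theorem 3(a).*

*(c) If $\epsilon\ge(\log n)^2/n$, Version III satisfies*
$$\|\tilde\gamma-\gamma^*\|=O_p\Big(\frac1{\sqrt{nd}}+\frac{\sqrt{(d+\log n)\log n}}{\epsilon nd}\Big).$$

Real arithmetic and draws from uniform and Laplace distributions count as unit operations. When $d\asymp n$, parts (a) and (b) match Theorems 2 and 3(b). Part (b) covers every fixed $\epsilon$ for all $d\ge1$.

## 5. Summary and discussion

Protecting all edges and covariates of each individual has no first-order effect on inference for homophily unless $\epsilon$ is nearly as small as $n^{-1/2}$. This holds although no degree parameter can be learned under the same guarantee.

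Some questions remain. For $1\le d<\log n$, the upper and lower bounds on the privacy term differ by a factor $\sqrt{(\log n)/d}$. In sparse networks we do not know whether the exact rate and the exact efficiency threshold can be reached in polynomial time. Our class allows every density but keeps the ratios of expected degrees bounded, whereas Yan (2023) lets them grow slowly. Finally, the results are asymptotic. The tuning constants are not optimized, and we make no claim about finite-sample performance.

## 6. Appendix

### 6.1 Preliminaries

We use the Efron–Stein, Hoeffding, Bernstein and bounded differences inequalities [Boucheron et al. (2013)]. We also use two facts about a symmetric $k\times k$ matrix $W$ with zero diagonal and independent centered entries bounded by $1$.

- $\mathbb E\|W\|\le C\sqrt k$ [Latała (2005)].
- If the variances are at most $\sigma^2$, then $\mathbb P(\|W\|>t)\le2k\exp\{-t^2/(2k\sigma^2+2t/3)\}$ [Tropp (2012)].

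On $\Theta_n$ we have $\mu_{ij}\asymp v_{ij}\asymp\rho$ and $1-\mu_{ij}\ge c$. Since $x^\top Hx=\min_\alpha\sum_{i<j}v_{ij}(x^\top z_{ij}-\alpha_i-\alpha_j)^2$, condition (1) gives $cMI_p\preceq H\preceq CMI_p$.

Let $V$ have off-diagonal entries $v_{ij}$ and diagonal entries $\sum_{j\ne i}v_{ij}$. Hillar et al. (2012) proved that $\|V^{-1}\|_\infty\le(3n-4)/\{2(n-1)(n-2)\min v_{ij}\}$. The $\alpha_i$ solve $V\alpha=(\sum_jv_{ij}z_{ij})_i$, so $\max\|\tilde z_{ij}\|\le C$. Lindeberg's theorem then gives
$$H^{-1/2}U^*\xrightarrow{\ d\ }N(0,I_p).\tag{6}$$

**Lemma 1.** *For every $X$, $b$ and $R\subset[n]$, we have $\mathbb E[w_b(\gamma;X^*\setminus R)\mid X]=0$.*

*Proof.* Condition also on the edges of $X^*$ in $b$ that meet $R$. This fixes the degrees of the remaining graph on $b$, whose law is still proportional to $\exp(\gamma^\top y_b)$. That is the law under which $w_b(\gamma;X^*\setminus R)$ is centered. The truncation depends only on those degrees. ∎

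A nonnegative function of at most four Boolean variables is the square of a function of degree at most four. Every pseudo-expectation is therefore nonnegative on it. In particular,
$$0\le\mathsf Ex_I\le1,\qquad1-\mathsf Ex_I\le\sum_{i\in I}\mathsf E(1-x_i)\qquad(|I|\le4).\tag{7}$$
The game (3) is affine in each argument over a compact convex set, so it has a saddle point. The set has a semidefinite description of polynomial size, and the uniform distribution is a strictly feasible point. Hence $\Gamma(P)$ can be computed to additive error $1$ in polynomial time.

**Lemma 2.** *(a) $|\Gamma(P)-\Gamma(P|_{x_k=0})|\le\tau$ for every $k$.*

*(b) If $|\mathsf EP-P(\mathbf 1)|\le\tau|\mathsf E|$ for all $\mathsf E$, then $\Gamma(P)=P(\mathbf 1)$.*

*Proof.* The functional $q\mapsto\mathsf E[q|_{x_k=0}]$ is a pseudo-expectation of size at most $|\mathsf E|+1$. Apply this change to an optimal strategy of either player in the game for $P|_{x_k=0}$. In the game for $P$, the changed strategy guarantees that player the same payoff up to $\tau$. This proves (a). For (b), either player guarantees $P(\mathbf 1)$ by playing evaluation at $\mathbf 1$. ∎

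### 6.2 Information in the block score

**Lemma 3.** *With probabilities taken over both the groups and the data,*
$$\mathbb E\|U(\gamma^*)-U^*\|^2\le CMm^{-1/2},\qquad\|J(\gamma^*)-H\|\le CMm^{-1/4}+O_p(m^4Mn^{-1/2}).$$

*Proof.* Fix the groups, a coordinate and a block $b$. Let $\phi_{ij}=v_{ij}\tilde z_{ij}$, $\xi_{ij}=(a_{ij}-\mu_{ij})/v_{ij}$ and $\tilde y=\sum_{(i,j)\in b}\phi_{ij}\xi_{ij}$. The difference $y_b-\tilde y$ is a function of the block degrees $\mathcal D$. Hence $\bar w_b(\gamma^*)=\tilde y-\mathbb E[\tilde y\mid\mathcal D]$. We bound the last term by approximating $\tilde y$ with a statistic of conditional mean zero.

Put $\chi_{ij}=a_{ij}/\mu_{ij}$ and $\bar\chi_{ij}=(1-a_{ij})/(1-\mu_{ij})$. Summing over rows $i\ne k$ and columns $j\ne l$ of the block, define
$$\Lambda=s^{-2}\sum\phi_{ij}\big(\chi_{ij}\chi_{kl}\bar\chi_{il}\bar\chi_{kj}-\bar\chi_{ij}\bar\chi_{kl}\chi_{il}\chi_{kj}\big).$$
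Each product is the indicator of a configuration of four pairs divided by its probability. The two configurations have the same degrees, and the other pairs are independent of them. Therefore $\mathbb E[\Lambda\mid\mathcal D]=0$.

Expand $\Lambda$ in the orthonormal basis $\prod_{e\in F}(a_e-\mu_e)/\sqrt{v_e}$, indexed by sets $F$ of pairs. The constant term vanishes.

*Linear terms.* The bracket has linear part $\xi_{ij}+\xi_{kl}-\xi_{il}-\xi_{kj}$, which vanishes if $i=k$ or $j=l$. So $\Lambda$ has linear part $\sum\phi_{ij}^\circ\xi_{ij}$, where $\phi^\circ$ is the doubly centered version of $\phi$ on $b$. Writing $\bar\phi_{i\cdot}$ and $\bar\phi_{\cdot j}$ for the row and column means,
$$\mathbb E\Big(\tilde y-\sum\phi_{ij}^\circ\xi_{ij}\Big)^2\le\frac{Cs}\rho\Big(\sum_i\bar\phi_{i\cdot}^2+\sum_j\bar\phi_{\cdot j}^2\Big).$$
In the whole network, $\sum_{j\ne i}\phi_{ij}=0$ and $|\phi_{ij}|\le C\rho$. Given the node of a row, the columns are a uniform sample of $s$ other nodes. So $\mathbb E\bar\phi_{i\cdot}^2\le C\rho^2/s$, and likewise for columns. Averaged over the groups, the last display is at most $Cs\rho$.

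*Higher terms.* The nonconstant coefficients of $\chi_e$ and $\bar\chi_e$ are $O(\rho^{-1/2})$ and $O(\rho^{1/2})$. There are $O(s^3)$ sets $F$ of two adjacent pairs. Each lies in $O(s)$ four-cycles and takes one factor of each kind from each product, so its coefficient in $\Lambda$ is $O(\rho/s)$. Any other contributing $F$ with $|F|\ge2$ determines its four-cycle. There are $O(s^4)$ such sets, each with coefficient $O(s^{-2}\rho\cdot\rho^{-1})$. The higher terms thus have total variance at most $C(\rho^2s+1)$.

Since $s\rho\le2\sqrt m$, we obtain
$$\mathbb E(\bar w_b-\tilde y)^2\le\mathbb E(\tilde y-\Lambda)^2\le C\sqrt m .$$
Also $|\bar w_b|\le2e_b$, so $\mathbb E(\bar w_b-w_b)^2\le4\mathbb Ee_b^4/m^4\le C$. Given the groups, the errors of different blocks are independent and centered. The at most $2ns$ pairs outside all blocks contribute variance at most $Cns\rho\le CM/\sqrt m$. Summing over at most $M/m$ blocks proves the first claim.

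Next, $\mathbb EJ(\gamma^*)=\mathbb E[U(\gamma^*)U(\gamma^*)^\top]$, which is within $CMm^{-1/4}$ of $H$ by the first claim. Given the groups, each entry of $J(\gamma^*)$ has variance at most $m^8M\le m^8M^2/n$.

A transposition in the permutation affects at most $2K$ blocks. It changes $J_b$ only if one of the two nodes has an edge in the old or the new block, which has probability at most $Cs\rho$. The conditional mean of $J(\gamma^*)$ therefore changes by at most $Cm^4Ks\rho\le Cm^4d$. Exposing the permutation one position at a time gives a martingale with increments of this size. So the entries of the conditional mean have variance at most $Cnm^8d^2=Cm^8M^2/n$. Chebyshev's inequality finishes the proof. ∎

### 6.3 Proof of Proposition 1

For a real function $F$ on the subsets of $[n]$, define
$$\Psi(F)=-\tau\log\mathbb E_S\big[(\mathbb E_Te^{F(S\cup T)/\tau})^{-1}\big].$$
In Version I, $f(X)=\Psi(F_X)$ with $F_X(R)=u(X\setminus R)$.

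**Lemma 4.** *The gradient of $\Psi$ at $F$ is a probability measure $\pi_F$ on subsets of $[n]$. For all $F$ and $Y$:*

*(a) $|\Psi(F+Y)-\Psi(F)-\pi_F(Y)|\le\|Y\|_\infty^2/(2\tau)$;*

*(b) $\pi_{F+Y}\le e^{4\|Y\|_\infty/\tau}\pi_F$;*

*(c) $\mathbb E_{R\sim\pi_F}|R|\le4\|F\|_\infty/\tau+4n/\lambda$.*

*Proof.* Put $N_S=\mathbb E_Te^{F(S\cup T)/\tau}$. Differentiation shows that $\pi_F$ is the law of $S\cup T$ when $(S,T)$ is reweighted by the density
$$e^{F(S\cup T)/\tau}N_S^{-2}\big/\mathbb E_SN_S^{-1}.$$
This gives (b). Under the reweighted law, the second derivative of $\Psi$ in direction $Y$ is
$$\tau^{-1}\big\{\mathbb E\,\mathrm{Var}(Y\mid S)-\mathrm{Var}\,\mathbb E(Y\mid S)\big\}.$$
Both terms in braces lie in $[0,\|Y\|_\infty^2]$, which gives (a). By Jensen's inequality and (b),
$$\mathbb E_{\pi_F}|R|\le\log\mathbb E_{\pi_F}e^{|R|}\le4\|F\|_\infty/\tau+n\log\{1+2(e-1)/\lambda\}.$$
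This gives (c). ∎

*Version I.* Restricting $\mathbb E_T$ to the event $k\in T$ gives $\varphi(X)\ge\varphi(X\setminus k)-\tau\log\lambda$. Applying this to every $X\setminus S$ gives $f(X)\ge f(X\setminus k)-\tau\log\lambda$. Restricting $\mathbb E_S$ to the event $k\in S$ gives $f(X)\le f(X\setminus k)+\tau\log\lambda$. Thus, for all $X$,
$$|f(X)-f(X\setminus k)|\le\tau\log\lambda.\tag{8}$$

Now fix $X$ with maximum degree at most $\Delta$, and compare $X^*\setminus k$ with $(X\setminus k)^*$. Each of the random functions $F_{X^*\setminus k}$ and $F_{(X\setminus k)^*}$ is a sum over blocks of independent functions bounded by $\ell$. By Lemma 1, every summand has mean zero at every $R$. The two summands of a block have the same law unless $k$ has an edge of $X$ in that block. There are at most $\Delta$ such blocks.

Exchange these summands one at a time. At each exchange, expand $\Psi$ around the sum of the other summands by Lemma 4(a). The linear terms have mean zero, so $\mathbb E\Psi$ changes by at most $\ell^2/\tau$. Using (8) for both $X$ and $X^*$, and $\tau\ge\ell\sqrt\Delta$, we get
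$$|h^\circ(X)-h^\circ(X\setminus k)|\le2\tau\log\lambda+\Delta\ell^2/\tau\le3\lambda\tau.\tag{9}$$
Deleting nodes preserves the degree bound. So (9) implies that $h=h^\circ$ whenever the maximum degree is at most $\Delta$.

Let $X$ now be arbitrary. Adding $k$ to an optimal $R$ for $X\setminus k$ shows that $h(X)\le h(X\setminus k)+3\lambda\tau$. Using an optimal $R$ for $X$, and applying (9) to $X\setminus R$, shows that $h(X\setminus k)\le h(X)+3\lambda\tau$.

None of these statistics depends on the covariates of an isolated node. If $X$ and $X'$ differ only at $k$, then $h(X\setminus k)=h(X'\setminus k)$. Hence $|h(X)-h(X')|\le6\lambda\tau$.

*Versions II and III.* In Version II, changing a node of $G_t$ leaves $P|_{x_t=0}$ unchanged. For fixed seeds this is also true of each resample. Nodes outside the groups have no effect. In Version III, changing node $k$ leaves $P|_{x_k=0}$ unchanged. Lemma 2(a) gives sensitivities $4\tau$ and $2\tau$, respectively. The bound $6\lambda\tau$ leaves room for an error of $1$ in each evaluation of $\Gamma$. ∎

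Such numerical errors are $o(\sqrt M)$, and we omit them below.

### 6.4 Error bound between the stabilized score and the block score

In this subsection we condition on the groups. In Version II, write $h^\circ=h$.

**Lemma 5.** *Consider Version I or II. Let $\|\gamma\|\le B$ and $r\ge\max\{r_*,\|\gamma-\gamma^*\|\}$, and put $\eta=m^3\lambda^{-1/4}+m^2n^{-1/2}$. Each coordinate $\varrho$ of $h^\circ_{\gamma,r}-U(\gamma)$ satisfies*
$$|\mathbb E\varrho|\le C\eta M\|\gamma-\gamma^*\|,\qquad\mathrm{Var}\,\varrho\le C\eta^2M,\qquad\mathbb P(|\varrho-\mathbb E\varrho|>xm^2\sqrt M)\le Ce^{-cx^2}.$$

*Proof.* Let $D=f-u$. For $\theta\in[0,1]$ put $\gamma_\theta=\gamma^*+\theta(\gamma-\gamma^*)$. Let $\mathbb P_\theta$ be the law obtained by drawing the data from the true model and redrawing the blocks from $Q_{b,\gamma_\theta}$. Under $\mathbb P_\theta$ the blocks are independent and the degrees have their true law. The laws of $X$ and $X^*$ are $\mathbb P_0$ and $\mathbb P_1$. By Lemma 1 at $\gamma_\theta$ and (2),
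$$\|\mathbb E_\theta w_b(\gamma;X\setminus R)\|\le m^4r\quad\text{for all }b\text{ and }R.\tag{10}$$

We first construct numbers $q_b(X)\in[0,2]$, measuring how often the players disturb block $b$, with two properties:
$$|D(X')-D(X)|\le C\ell\{q_b(X)+q_b(X')\}\quad\text{if }X,X'\text{ differ only in block }b,\tag{11}$$
$$\mathbb E_\theta\sum_bq_b(X)\le CM\sqrt{m/\lambda}.\tag{12}$$

*Step 1: Version I.* Let $q_b(X)=\pi_{F_X}\{R:R\cap V_b(X)\ne\emptyset\}$. With $Y=F_{X'}-F_X$,
$$D(X')-D(X)=\int_0^1\pi_{F_X+tY}\big(Y-Y(\emptyset)\big)\,dt .$$
We have $\|Y\|_\infty\le2\ell\le2\tau$, and $Y(R)=Y(\emptyset)$ unless $R$ meets $V_b(X)\cup V_b(X')$. By Lemma 4(b), the measure in the integral is at most $e^8$ times each of $\pi_{F_X}$ and $\pi_{F_{X'}}$. This proves (11).

By (10) and Hoeffding's inequality over the $2^n$ subsets,
$$\mathbb E_\theta\|F_X\|_\infty\le K^2m^4r+C\ell K\sqrt n\le Cm^3Mr,$$
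where we used $\sqrt{Mn}=M/\sqrt d\le Mr$. Lemma 4(c) gives $\mathbb E_\theta\mathbb E_{\pi_{F_X}}|R|\le Cmn/\lambda$. If $d_i$ denotes the degree of node $i$, then
$$\sum_bq_b\le\sum_id_i\,\pi_{F_X}(i\in R)\le\Big(\sum_id_i^2\Big)^{1/2}\big(\mathbb E_{\pi_{F_X}}|R|\big)^{1/2}.$$
Since $\mathbb E\sum_id_i^2\le Cnd^2$, the Cauchy–Schwarz inequality gives (12).

*Step 2: Version II.* Choose a saddle point $(\mathsf E_X,\mathsf F_X)$ for each $X$, and let $q_b(X)=2-\mathsf E_Xx_b-\mathsf F_Xx_b$. Evaluating both games at $(\mathsf E_X,\mathsf F_{X'})$ gives
$$f(X')-f(X)\le\{w_b(X')-w_b(X)\}\,\mathsf E_X[x_b]\,\mathsf F_{X'}[x_b].$$
Exchanging $X$ and $X'$ gives a corresponding lower bound. With (7), these prove (11).

Let $W$ be the symmetric $K\times K$ matrix with entries $w_b$ and zero diagonal. The sum in (3) equals $\frac12\langle W,\mathsf E[xx^\top]\circ\mathsf F[xx^\top]\rangle$. The entrywise product is positive semidefinite with trace at most $K$, so this sum is at most $K\|W\|/2$ in absolute value. Either player could switch to evaluation at $\mathbf 1$ and pay nothing. Hence $\tau|\mathsf E_X|$ and $\tau|\mathsf F_X|$ are at most $K\|W\|$.

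By (10), $\mathbb E_\theta\|W\|\le C\ell\sqrt K+m^4Kr\le Cm^4Kr$. Using (7),
$$\mathbb E_\theta\sum_bq_b\le2K^2\,\mathbb E_\theta\|W\|/\tau\le Cm^2K^4/(\lambda M)\le CM/\lambda .$$
This implies (12).

*Step 3: conclusion.* Let $X^{(b)}$ be $X$ with block $b$ replaced by an independent copy under $\mathbb P_\theta$. By (11) and (12),
$$\sum_b\mathbb E_\theta\{D(X)-D(X^{(b)})\}^2\le Cm^{9/2}\lambda^{-1/2}M.\tag{13}$$
Since $\mathbb E[u(X^*)\mid X]=0$,
$$\varrho=D(X)-\mathbb E[D(X^*)\mid X]+\varrho' .$$
Here $\varrho'=0$ in Version I. In Version II, $\varrho'$ is the Monte Carlo error. By bounded differences it is, given $X$, centered and sub-Gaussian with variance proxy $C\ell^2M/n$.

The variance bound follows from the Efron–Stein inequality and (13) at $\theta=0$ and $\theta=1$. The tail bound follows from bounded differences, because one block changes $D(X)$ and $\mathbb E[D(X^*)\mid X]$ by at most $C\ell$.

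Finally, $\mathbb E\varrho=\mathbb E_0D-\mathbb E_1D$. The score of the family $\mathbb P_\theta$ is $\sum_b(\gamma-\gamma^*)^\top\bar w_b(\gamma_\theta)$. Its $b$th term is centered and independent of $X^{(b)}$. Therefore
$$\frac d{d\theta}\mathbb E_\theta D=\sum_b\mathbb E_\theta\big[\{D(X)-D(X^{(b)})\}(\gamma-\gamma^*)^\top\bar w_b(\gamma_\theta;X)\big].$$
We have $\sum_b\mathbb E_\theta\|\bar w_b\|^2\le4\sum_b\mathbb Ee_b^2\le CmM$. The Cauchy–Schwarz inequality and (13) now bound the derivative by $Cm^3\lambda^{-1/4}M\|\gamma-\gamma^*\|$. ∎

### 6.5 The tetrad score

**Lemma 6.** *We have $\mathbb E\|U^\square(\gamma^*)\|^2\le CM$. If $\lambda$ is a large enough constant, the following hold with probability tending to one.*

*(a) $cMI_p\preceq-\nabla U^\square(\gamma)\preceq CMI_p$ for all $\|\gamma\|\le B$.*

*(b) In Version III, $h_{\gamma,r}=U^\square(\gamma)$ for all $\gamma\in\mathcal G$ and all $r\ge\max\{r_*,\|\gamma-\gamma^*\|\}$.*

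*Proof.* The rotation $\mathbf i'=(j,k,l,i)$ satisfies $\zeta_{\mathbf i'}=-\zeta_{\mathbf i}$ and $\mathbb EI_{\mathbf i}=e^{\gamma^{*\top}\zeta_{\mathbf i}}\mathbb EI_{\mathbf i'}$. Hence
$$\big\|\mathbb E\big[I_{\mathbf i}\zeta_{\mathbf i}e^{-\gamma^\top\zeta_{\mathbf i}/2}+I_{\mathbf i'}\zeta_{\mathbf i'}e^{-\gamma^\top\zeta_{\mathbf i'}/2}\big]\big\|\le C\rho^2\|\gamma-\gamma^*\|.\tag{14}$$
In particular, $\mathbb EU^\square(\gamma^*)=0$.

Consider a sum $\sum c_{\mathbf i}I_{\mathbf i}$ with bounded deterministic coefficients. Resampling $a_{jk}$ changes that edge with probability at most $C\rho$. The sum then changes by at most $C(e+d_jd_k)$, where the edge count $e$ and the degrees exclude that pair. This bound is independent of $a_{jk}$ and has second moment at most $C(M^2+d^4)\le CM^2$. By the Efron–Stein inequality, the sum has variance at most $CM^3$. This proves the first claim.

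(a) Set $z_{ii}=0$. The average of $\zeta_{\mathbf i}$ over all $k,l\in[n]$ has the form $z_{ij}-\alpha_i-\alpha_j$. By Jensen's inequality and (1), $\sum_{\mathbf i}(v^\top\zeta_{\mathbf i})^2\ge2\kappa n^4-Cn^3$ for unit $v$. So the mean of $\sum I_{\mathbf i}\zeta_{\mathbf i}\zeta_{\mathbf i}^\top$ has eigenvalues of order $M^2$, while its fluctuation is $O_p(M^{3/2})$. Since
$$-\nabla U^\square(\gamma)=\frac1{2M}\sum_{\mathbf i}I_{\mathbf i}\zeta_{\mathbf i}\zeta_{\mathbf i}^\top e^{-\gamma^\top\zeta_{\mathbf i}/2}$$
and the exponents are bounded, (a) follows.

(b) Let $t_0=C\sqrt{\Delta\log n}$. By Lemma 2(b), it suffices to show that with probability tending to one,
$$|\mathsf EP-P(\mathbf 1)|\le C(t_0+d\|\gamma-\gamma^*\|)|\mathsf E|\quad\text{for all }\gamma\in\mathcal G\text{ and all }\mathsf E.\tag{15}$$
By (7) and (14), the mean of $P$ contributes at most $CM^{-1}n^3\rho^2\|\gamma-\gamma^*\||\mathsf E|=Cd\|\gamma-\gamma^*\||\mathsf E|$.

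For the centered part, replace the factors $a_{ij}$, $a_{kl}$, $1-a_{jk}$, $1-a_{li}$ by their means, in this order. This writes the centered part as a sum of four polynomials. After relabeling so that the centered pair is $\{i,j\}$, each has the form
$$\frac1M\sum_{k\ne l}(a_{kl}+\rho)\,x_kx_l\;x^\top W^{kl}x .$$
Here $W^{kl}$ is symmetric and supported on distinct $i,j\notin\{k,l\}$, with entries $(a_{ij}-\mu_{ij})\theta_{ijkl}$. The multipliers $\theta_{ijkl}$ are bounded by $C$ and depend on $A$ only through pairs meeting $\{k,l\}$.

Condition on those pairs and apply the scalar and matrix Bernstein inequalities. Take a union bound over $k,l$ and the at most $Cn^p$ points of $\mathcal G$. With probability tending to one, all these matrices satisfy
$$\|W^{kl}\|\le t_0,\qquad\|W^{kl}\mathbf 1\|_\infty\le t_0,\qquad|\mathbf 1^\top W^{kl}\mathbf 1|\le\sqrt n\,t_0 .$$

Put $y=\mathbf 1-x$, so that $x^\top Wx-\mathbf 1^\top W\mathbf 1=-2y^\top W\mathbf 1+y^\top Wy$. The matrix $\mathsf E[x_kx_l\,yy^\top]$ is positive semidefinite, and its $i$th diagonal entry lies in $[0,\mathsf Ey_i]$. It follows that
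$$\big|\mathsf E[x_kx_l\,x^\top W^{kl}x]-\mathbf 1^\top W^{kl}\mathbf 1\big|\le3t_0|\mathsf E|+\sqrt n\,t_0(\mathsf Ey_k+\mathsf Ey_l).$$
With probability tending to one, the weights $a_{kl}+\rho$ have total at most $CM$ and row sums at most $C\Delta$. Since $\Delta\sqrt n\le CM$, summing over $k,l$ gives (15). ∎

### 6.6 Proofs of Theorems 1, 3(a) and 4

**The pilot estimator.** We show that in each version, if $\epsilon\nu\ge c(\log n)^2$, then
$$\|\tilde\gamma-\gamma^*\|=O_p\big(M^{-1/2}+r_*/(\epsilon\nu)\big).\tag{16}$$
Substituting $\nu$ and $r_*$ gives Theorem 1 and Theorem 4(a) and (c). In Version III, read $U^\square$ for $U$ below and take $m=2$.

In Versions I and II, Lemma 3 lets us fix a constant $m$ such that $J(\gamma^*)\succeq H/2$ with probability tending to one. On a block with at most $m^2$ edges, $Q_{b,\gamma}\ge e^{-4Bm^2}Q_{b,\gamma^*}$. A variance is a minimal mean squared deviation, so $J(\gamma)\succeq e^{-4Bm^2}J(\gamma^*)$. Together with (2) and Lemma 6, this gives constants $0<c_1\le C_1$ such that in every version, with probability tending to one,
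$$c_1MI_p\preceq-\nabla U(\gamma)\preceq C_1MI_p\quad\text{for all }\|\gamma\|\le B.\tag{17}$$
In every version we also have $\mathbb E\|U(\gamma^*)\|^2\le CM$. Put $\vartheta=c_1/(2C_1)$.

Choose the constant $\lambda$ large enough for Lemma 6, and large enough that Lemma 5 bounds the mean of the vector $\varrho_{k,\gamma}=h^\circ_{\gamma,r_k}-U(\gamma)$ by $c_1M\|\gamma-\gamma^*\|/4$. With means taken given the groups, let
$$Y_k=\max_{\gamma\in\mathcal G,\ \|\gamma-\gamma^*\|\le r_k}\Big(\frac{\|\varrho_{k,\gamma}-\mathbb E\varrho_{k,\gamma}\|}{\sqrt M}-\frac{c_1}4\sqrt M\|\gamma-\gamma^*\|\Big)_+ .$$
The tail bound in Lemma 5 gives
$$\mathbb P(Y_k>x)\le C\sum_{\gamma\in\mathcal G}e^{-cx^2-cM\|\gamma-\gamma^*\|^2}\le Ce^{-cx^2}.$$
In Version III set $Y_k=0$. Then in every version, with probability tending to one,
$$\|h_{\gamma,r_k}-U(\gamma)\|\le\tfrac12c_1M\|\gamma-\gamma^*\|+\sqrt M\,Y_k\tag{18}$$
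for all $k<L$ and all $\gamma\in\mathcal G$ within distance $r_k$ of $\gamma^*$.

Let $e_k=\|\gamma_k-\gamma^*\|$ and $Y_k'=1+Y_k+\|U(\gamma^*)\|/\sqrt M$, so that $\mathbb EY_k'^2\le C$. Let $\xi_k$ be the standard Laplace vector used at step $k$. If $e_k\le r_k$, then (17) and (18) imply
$$e_{k+1}\le(1-\vartheta)e_k+\frac{CY_k'}{\sqrt M}+\frac{Cr_k\|\xi_k\|}{\epsilon^{(k)}\nu}.\tag{19}$$

Since $L\asymp\log n$, we have $\max_kY_k'=O_p(\sqrt{\log n})$ and $\max_k\|\xi_k\|=O_p(\log\log n)$. On the other hand, $r_k\sqrt M\ge n^{1/4}$ and $\epsilon^{(k)}\nu\ge c\log n$. So with probability tending to one, the last two terms in (19) sum to at most $\vartheta r_k/2$ for every $k$. Because $e_0\le r_0$ and $r_{k+1}\ge(1-\vartheta/2)r_k$, induction gives $e_k\le r_k$ for all $k<L$.

We may therefore iterate (19). The initial error contributes at most $Bn^{-2}$, and the terms with $Y_k'$ contribute $O_p(M^{-1/2})$. For the noise, use the second term in $\epsilon^{(k)}$ and the inequality $1-\vartheta\le(1-\vartheta/2)^2$. Its contribution has mean at most
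$$\frac C{\epsilon\nu}\sum_{k<L}(1-\vartheta/2)^{L-1-k}r_k\le\frac{C(r_*+Ln^{-2})}{\epsilon\nu}\le\frac{Cr_*}{\epsilon\nu}.$$
This proves (16).

**The one-step estimator.** The assumptions of Theorems 3(a) and 4(b) say that $\omega\to\infty$. Then (16) applies and gives $\tilde\gamma-\gamma^*=O_p(M^{-1/2})$. With the new $m$ and $\lambda$, we have $m\to\infty$, $\eta\to0$ and $r_*\sqrt M\to\infty$.

For fixed $x$, boundedly many points of $\mathcal G$ lie within $xM^{-1/2}$ of $\gamma^*$. At each of them, Lemma 5 gives $h_{\gamma,r_*}-U(\gamma)=o_p(\sqrt M)$. The same therefore holds at $\tilde\gamma$.

The noise in $\tilde h$ has scale $C\lambda\tau/\epsilon\le Cm^3\omega^{-1/2}\sqrt M=o(\sqrt M)$. The noise in $\widehat H$ has scale $CKm^4/\epsilon\le Cm^4M/\omega=o(M)$. Lemma 3 and (2) now give
$$\widehat H=H+o_p(M),\qquad\tilde h=U^*-H(\tilde\gamma-\gamma^*)+o_p(\sqrt M).$$
Hence $\widehat\gamma-\gamma^*=H^{-1}U^*+o_p(M^{-1/2})$, and (5) follows from (6).

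**Running time.** In Version II, a block with more than $m^2$ edges contributes zero before and after resampling. Any other block is handled by listing at most $\exp(Cm^2\log m)$ graphs on $V_b$. This number is $n^{o(1)}$ because $m=O(\log\log n)$. The polynomial (4) has $O(n^4)$ terms. Both versions evaluate $\Gamma$ polynomially many times. ∎

### 6.7 Proofs of Theorems 2 and 3(b)

Fix admissible $\beta$ and $Z$, and compare $\gamma=0$ with a point $\gamma'$ of norm $t\le B$. Each pair of nodes contributes at most $C\rho t^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of $A$ are within $Ct\sqrt M$ in total variation, and the two laws of each row $(a_{ij})_{j<i}$ are within $Ct\sqrt d$.

The rows are independent, so we may couple them maximally and independently. Let $\mathcal N$ be the number of rows that differ. It is a sum of independent indicators with
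$$\mathbb E\mathcal N\le Ctn\sqrt d,\tag{20}$$
and the coupled data sets are joined by a chain of $\mathcal N$ neighbor steps.

*Proof of Theorem 2.* The output laws at two neighbors are within $\epsilon+\delta$ in total variation. By (20), the two laws of $\check\gamma$ are within
$$Ct\min\{\sqrt M,(\epsilon+\delta)n\sqrt d\}.$$
Take the largest $t\le B$ for which this is at most $1/2$. Under one of the two parameters, the error is then at least $t/2$ with probability at least $1/4$. ∎

*Proof of Theorem 3(b).* Pass to a subsequence on which $\epsilon\sqrt n\le C_2$, and suppose that $\check\gamma$ satisfies (5) along every sequence of parameters. Let $H_0$ be the information at $\gamma=0$, and take $\gamma'=H_0^{-1/2}(1,0,\dots,0)^\top$. Then $t\le CM^{-1/2}$.

The ratios of the $v_{ij}$ under the two parameters tend to one uniformly, so the information at $\gamma'$ is $H_0+o(M)$. The first coordinate of $H_0^{1/2}\check\gamma$ therefore converges to $N(0,1)$ under $0$ and to $N(1,1)$ under $\gamma'$.

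By (20) and Chebyshev's inequality, $\mathcal N\le k:=\lfloor C\sqrt n\rfloor$ with probability tending to one. Applying Definition 1 along the chain gives, for every event $\mathcal A$ determined by the output,
$$\mathbb P_{\gamma'}(\mathcal A)\le e^{k\epsilon}\{\mathbb P_0(\mathcal A)+k\delta\}+o(1)\le e^{CC_2}\mathbb P_0(\mathcal A)+o(1).$$
In the limit, $1-\Phi(x-1)\le e^{CC_2}\{1-\Phi(x)\}$ for all $x$, where $\Phi$ is the standard normal distribution function. This fails for large $x$. ∎
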